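# Local Pruning for Tracking on a Graph with False Detections

Claude

*Autonomous unpublished manuscript*

***Abstract*— An object follows a known Markov chain on a graph of bounded degree. Each vertex holds a binary sensor whose detection and false detection probabilities are bounded away from 0, from 1 and from each other. Oh and Sastry gave pruning strategies that keep the correct track with probability $1-\epsilon$ when there are no false detections, without bounding the number of sensors in use. We give a rule that tolerates false detections and uses only messages between neighbors. It works whenever a centralized observer could locate the object with an error that is bounded in probability, uniformly in time and in the starting point. From a known initial position, with probability $1-\epsilon$, the rule never discards the true track, and at every time $t$ it wakes only sensors within $O(\log(2t/\epsilon))$ hops of the object. If, in addition, balls of radius $r$ have order $r^d$ vertices and the probabilities of all moves, including staying in place, are bounded below, it uses $O(\log^d(T/\epsilon))$ sensors per step over a long horizon $T$. For $\epsilon\le 1/8$ we prove a matching lower bound for all schemes. Under a stronger information condition, and with positive transition probabilities bounded below, the rule also preserves the exact maximum a posteriori track at all horizons. The main hypothesis holds for arbitrarily weak sensors when the object performs a simple random walk on a graph of at most quadratic growth.**

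## I. Introduction

A node in a wireless sensor network spends energy whenever it senses or transmits. A network that tracks a moving object should therefore keep only a few nodes awake, and each node should decide whether to take part using what it hears from its neighbors. Unreliable sensors make this difficult. Missed detections weaken the correct track, while false detections support incorrect ones.

Oh and Sastry [1] modeled tracking with binary sensors as estimation of a Markov chain on a graph and gave a distributed Viterbi algorithm. Their pruning theorems [1, Theorems 1 and 2] show that tracks with too few detections can be discarded, with probability less than $\epsilon$ of losing the correct one. These theorems assume that false detections never occur. They also give no bound on the number of sensors that stay awake. Their thresholds lie below the expected detection count by a margin of order at least $\sqrt t$ for a finite horizon, and of order $t$ for an infinite horizon. With false detections, [1, Theorem 3] treats identical sensors and approximates the maximum a posteriori (MAP) probability within a factor that can grow exponentially with the horizon.

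This paper strengthens the pruning theorems for networks of bounded degree. The sensors may differ, provided their detection and false detection probabilities are bounded away from 0, from 1 and from each other. Call such a network *trackable* if an observer with all the readings can locate the object with an error that is bounded in probability, uniformly in time and in the starting point. We prove the following.

- On every trackable network, a local rule keeps the true track forever and wakes only sensors within $O(\log(2t/\epsilon))$ hops of it, with probability $1-\epsilon$ (Theorem 2, our main result). If there are $N_0>1$ possible initial positions, $\epsilon$ is replaced by $\epsilon/N_0$ inside the logarithm, and the radius bound starts after a logarithmic transient.
- Under a stronger information condition, and with positive transition probabilities bounded below, the algorithm returns an exact MAP track (Theorem 3). A variant covers the model of [1] without false detections (Corollary 1).
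- If every move has probability bounded below, any scheme that loses the object with probability at most $\epsilon\le1/8$ needs on average a constant fraction of a ball of logarithmic radius (Theorem 4). This matches the upper bound on graphs whose growth has exact order $r^d$.
- On graphs of polynomial growth, a network is trackable as soon as slightly weaker sensors can detect the object, uniformly in its starting point (Theorem 5). This covers simple random walk on every graph of at most quadratic growth, however weak the sensors are.

Several ingredients are known. Dynamic programming with local likelihood ratios is standard in track-before-detect methods [2], [3]. Without pruning it already removes the approximation factor of [1], and we claim no novelty for that step. Discarding paths whose score has fallen too far is the idea behind sequential and beam decoding [4], [5]. Coughlan and Yuille [6] analyzed centralized search on trees when the information per step is large relative to the entropy of the motion. Our condition can hold even when the one-step information is far below that entropy. Sensor scheduling by a central controller is studied in [7], and detection of a hidden path in [8], [9].

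The posterior distribution of the track is a directed polymer with a planted path [10], [11], and our proofs borrow from polymer theory. Exponential decay of the polymer partition function at every temperature was proved on $\mathbb Z$ by Comets and Vargas [12] and on $\mathbb Z^2$ by Lacoin [13]. Junk and Lacoin [14], [15] showed that the thresholds for decay and for exponential decay coincide on $\mathbb Z^d$. Cosco, Seroussi and Zeitouni [16] obtained decay on graphs of quadratic growth, and exponential decay under heat kernel and covering assumptions in spectral dimension below two. Theorem 5 adapts the method of [14] to inhomogeneous networks. These polymer results concern the full partition function. To our knowledge, the guarantees for local pruning and the matching lower bound are new.

Section II states the model and Section III the algorithm. Section IV contains the pruning theorems, and Section V treats weak sensors. The longer proofs are in the Appendix.

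## II. Problem Formulation

Let $G=(V,E)$ be the passage connectivity graph of [1]. Its vertices are sensors with disjoint sensing regions, and an edge means that the object can pass directly between two regions. The neighborhood $\mathrm{NB}_i$ contains $i$ and has at most $\Delta$ elements. The set $V$ may be finite or countable, and $G$ need not be connected. Let $B(i,r)$ be the closed ball in the graph distance, and put

$$v(r)=\sup_i|B(i,r)|,\qquad v_-(r)=\inf_i|B(i,r)|.$$

Note that $v(r)\le\Delta^r$.

The position $X_t$, $t\ge1$, is a Markov chain with transition probabilities $p_{ij}$, which vanish for $j\notin\mathrm{NB}_i$. The law $\pi$ of $X_1$ is supported on $N_0<\infty$ vertices, and $\pi_*$ is its smallest positive value. Given $X$, the readings $Y_t^i\in\{0,1\}$ are independent. We have $Y_t^i=1$ with probability $\eta_i$ if $X_t=i$, and with probability $\xi_i$ otherwise. Except in Corollary 1, we assume that for some $b>0$ and all $i$,

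$$b\le\xi_i,\qquad \xi_i+b\le\eta_i\le1-b. \tag{1}$$

The constant $b$ may be arbitrarily small. As in [1], the parameters are known, and neighbors exchange real numbers reliably once per time step.

Let $Q$ be the law of the readings when no object is present. Define

$$L_t(i)=\left(\frac{\eta_i}{\xi_i}\right)^{Y_t^i}\left(\frac{1-\eta_i}{1-\xi_i}\right)^{1-Y_t^i}\in[b,1/b].$$

Under $Q$ these variables are independent with mean one. A *trajectory* is a sequence $x_{1:t}$ of positive prior probability. Its *weight* is

$$W(x_{1:t})=\pi_{x_1}L_1(x_1)\prod_{s=2}^tp_{x_{s-1}x_s}L_s(x_s).$$

For every event $F$ determined by $Y_{1:t}$,

$$P(\{X_{1:t}=x_{1:t}\}\cap F)=E_Q[W(x_{1:t})\mathbb I_F]. \tag{2}$$

Thus the posterior is proportional to $W$, and the MAP trajectories are those of largest weight.

For $s\le t$, let

$$Z_{s,t}(i,j)=\sum_{x_{s:t}:\,x_s=i,\ x_t=j}\ \prod_{u=s+1}^tp_{x_{u-1}x_u}L_u(x_u), \tag{3}$$

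and let $Z_{s,t}(i)=\sum_jZ_{s,t}(i,j)$. We write $P_x$ and $E_x$ when the object starts from $X_0=x$, so that $\pi_j=p_{xj}$. By (2),

$$E_xf(X_n,Y_{1:n})=\sum_jE_Q\big[Z_{0,n}(x,j)f(j,Y_{1:n})\big]. \tag{4}$$

In particular, $Z_{0,n}(x)$ is the likelihood ratio of $Y_{1:n}$ between $P_x$ and $Q$.

*Definition 1:* The network is *trackable* if, for every $\beta>0$, there is $r(\beta)<\infty$ such that for all $x$ and $t$ some estimator $\hat X_t$ based on $Y_{1:t}$ satisfies

$$P_x\big(\mathrm{dist}(\hat X_t,X_t)>r(\beta)\big)\le\beta.$$

The estimator may be centralized and may use every sensor. A single finite network is always trackable, so for finite networks the content of our results is that the constants do not depend on the size.

Throughout, $C$ and $c$ are positive constants that may change from line to line. They depend only on $b$, $\Delta$ and the quantities in the hypothesis being used, such as the function $r(\cdot)$. They do not otherwise depend on $|V|$, and they never depend on $\pi$, $t$, $T$ or $\epsilon$. Logarithms are natural.

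## III. Distributed Tracking Algorithm

### A. Tracking with Pruning

Fix thresholds $1>\gamma_1\ge\gamma_2\ge\cdots>0$. Besides the Viterbi variables $\delta_t(i)$ and $\psi_t(i)$, a node computes a total weight $w_t(i)$ and a record $M_t(i)$. The record is the largest total weight of which the node has heard.

1) At $t=1$, node $i$ is *awake* if $\pi_i>0$. It reads its sensor and sets
$$w_1(i)=\delta_1(i)=M_1(i)=\pi_iL_1(i).$$

2) At $t>1$, let $D_i$ be the set of nodes in $\mathrm{NB}_i$ that transmitted at time $t-1$. Node $i$ is *awake* if $D_i\ne\emptyset$. It reads its sensor and computes
$$\begin{aligned}
w_t(i)&=L_t(i)\sum_{j\in D_i}p_{ji}w_{t-1}(j),\\
\delta_t(i)&=L_t(i)\max_{j\in D_i}p_{ji}\delta_{t-1}(j),\\
M_t(i)&=\max\Big\{w_t(i),\ \max_{j\in D_i}M_{t-1}(j)\Big\}.
\end{aligned}$$
It stores a maximizer of the second line as $\psi_t(i)$.

3) An awake node is *active* if
$$w_t(i)\ge\gamma_tM_t(i), \tag{5}$$
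and is *pruned* otherwise. An active node transmits $(w_t(i),\delta_t(i),M_t(i))$ to $\mathrm{NB}_i$.

Let $A_t$ be the set of awake nodes. It is determined by $Y_{1:t-1}$. The other nodes neither sense nor transmit, and for them we set $w_t(i)=0$.

### B. Backtracking

A trajectory $x_{1:t}$ *survives* if $x_s$ is active at time $s$ for every $s\le t$. Consider the trajectories that survive through time $t-1$ and end at $i$ at time $t$. By induction, $w_t(i)$ is the sum of their weights and $\delta_t(i)$ is the largest of them. The backtracking procedure of [1], started from the nodes active at time $T$, therefore returns a surviving trajectory of largest weight.

### C. Discussion

Rule (5) requires neither a global maximum nor a normalization. A node compares its weight only with a record that has reached it along active nodes. We will see that on a trackable network, weight decays exponentially along paths that avoid the object. Such paths therefore fall below their own record after about $\log(1/\gamma_t)$ steps.

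The rule uses the sum $w_t$ rather than the maximum $\delta_t$. With weak sensors, the weight of every single trajectory can decay exponentially while the total weight near the object grows.

## IV. Pruning

### A. Trackable Networks

For $n\ge1$ and $0<\theta<1$, define

$$\kappa_n=\inf_xE_x\log Z_{0,n}(x,X_n),\qquad \Phi_\theta(n)=\sup_x\sum_jE_Q\big[Z_{0,n}(x,j)^\theta\big],$$

and put $\Phi_\theta(0)=1$. The posterior probability of $X_n=j$ is $Z_{0,n}(x,j)/Z_{0,n}(x)$, so

$$E_x\log Z_{0,n}(x,X_n)=E_x\log Z_{0,n}(x)-H_x(X_n\mid Y_{1:n}), \tag{6}$$

where $H_x$ denotes conditional entropy under $P_x$. The first term on the right measures the evidence that an object is present. The second is the remaining uncertainty about its position. Writing $D$ for the Kullback–Leibler divergence between Bernoulli laws, we have

$$\kappa_1=\inf_i\sum_jp_{ij}\big(D(\eta_j\|\xi_j)+\log p_{ij}\big).$$

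*Theorem 1 (Trackability):* The following are equivalent.

(a) The network is trackable.

(b) $\kappa_n>0$ for some $n$.

(c) There are $\theta\in(0,1)$ and $C,c>0$ such that $\Phi_\theta(n)\le Ce^{-cn}$ for all $n$.

Condition (b) can be checked within balls of radius $n$. Condition (c) is a uniform version of the fractional moment criterion of [12].

### B. Pruning Strategies

*Theorem 2 (Infinite Horizon):* Suppose that the network is trackable. There is a constant $a_0$ such that, for every $a\ge a_0$, some constant $C_a$ has the following property. For $\epsilon\in(0,1)$, let

$$u_t=\frac{2tN_0}{\epsilon},\qquad \gamma_t=u_t^{-a},\qquad R_t=C_a\log u_t.$$

Call a time $t$ *settled* if $N_0=1$ or $t\ge R_t$. Then:

1) With probability greater than $1-\epsilon$, the true trajectory survives forever and $A_t\subseteq B(X_t,R_t)$ at every settled time.

2) At every settled time, $E|A_t|\le v(R_t)+1$.

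The theorem also shows that the whole posterior is nearly preserved. The normalized weights of the surviving trajectories form the posterior conditioned on survival. Their total variation distance from the exact posterior, taken to be 1 if nothing survives, is the posterior probability that $X_{1:t}$ has been pruned. Its mean is less than $\epsilon$ for every $t$.

If $v(r)\le K(r+1)^d$, the nodes need not know $a_0$. The proof shows that the explicit thresholds

$$\gamma_t=\frac{\epsilon}{2N_0K(t+1)^{d+3}} \tag{7}$$

give the same conclusions.

With false detections, the MAP trajectory can be pruned even if the true one survives, so it needs a separate argument. Define $Z^*_{s,t}(i,j)$ by replacing the sum in (3) with a maximum, and let

$$\kappa_n^*=\inf_xE_x\log Z^*_{0,n}(x,X_n).$$

Then $\kappa^*_n\le\kappa_n$ and $\kappa^*_1=\kappa_1$.

*Theorem 3 (Exact MAP Trajectory):* Suppose that $\kappa^*_n>0$ for some $n$ and that every positive $p_{ij}$ is at least $b$. Then Theorem 2 holds with $u_t=2t/(\epsilon\pi_*)$, and the event in 1) can be taken to include the following: for every $T$, every MAP trajectory given $Y_{1:T}$ survives. On this event, backtracking returns an exact MAP trajectory whenever it is requested.

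The MAP trajectory here is defined by the readings of all sensors, including those that the algorithm never takes. The result also covers the setting of the pruning theorems in [1].

*Corollary 1:* Suppose, in place of (1), that $\xi_i=0$ and $\eta_i\ge\eta>0$ for all $i$. Suppose also that every positive $p_{ij}$ is at least $b$. Then a randomized variant of the algorithm, which is still local, satisfies the conclusions of Theorem 3.

### C. A Lower Bound

*Theorem 4 (Finite Horizon):* Suppose that $p_{ij}\ge b$ for all $i$ and all $j\in\mathrm{NB}_i$, including $j=i$. Let $S_1,\dots,S_T\subseteq V$ be any functions of $Y_{1:T}$ and of independent randomness such that

$$P(X_t\in S_t\text{ for all }t\le T)\ge1-\epsilon,\qquad 0<\epsilon\le1/8.$$

Then, for a constant $c>0$ depending only on $b$,

$$\frac1T\sum_{t=1}^TE|S_t|\ge\frac18\,v_-\big(c\min\{T,\log(T/\epsilon)\}\big).$$

This bound applies even to a central scheduler that sees all future readings.

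*Corollary 2:* Suppose that the network is trackable, $N_0=1$, and $p_{ij}\ge b$ for all $j\in\mathrm{NB}_i$. Suppose that $K^{-1}(r+1)^d\le|B(i,r)|\le K(r+1)^d$ for all $i$ and $r$. Let $\epsilon\le1/8$ and $T\ge\log(1/\epsilon)$. Among schemes that keep the sensor at $X_t$ awake for all $t\le T$ with probability at least $1-\epsilon$, the smallest expected number of awake sensors per step is $\Theta(\log^d(T/\epsilon))$. Rule (5) attains this order.

*Proof:* Theorem 2 gives the upper bound. Theorem 4 gives the lower bound, because $\log(T/\epsilon)\le2T$. □

## V. Robustness

We now ask how poor the sensors of a trackable network can be. Let

$$e(n)=\sup_xE_Q\min\{1,Z_{0,n}(x)\}.$$

For each $x$, the expectation is the smallest sum of the two error probabilities in a test between $Q$ and $P_x$ based on $Y_{1:n}$. We call the network *detectable* if $e(n)\to0$.

For $0<\lambda<1$, the *$\lambda$-weakened network* has detection probabilities $\xi_i+\lambda(\eta_i-\xi_i)$. It is obtained by replacing each reading, with probability $1-\lambda$, by an independent Bernoulli$(\xi_i)$ variable. Its testing error $e_\lambda(n)$ is therefore at least $e(n)$.

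*Theorem 5:* Suppose that $v(r)\le K(r+1)^d$ for all $r$. Each of the following conditions implies that the network is trackable.

(i) There is a positive sequence $k_t=o(t)$ such that, for every $x$, some sets $S_t$ determined by $Y_{1:t-1}$ satisfy $E_x|S_t|\le k_t$ and $P_x(X_t\in S_t)\ge1/2$ for all $t$.

(ii) The $\lambda$-weakened network is detectable for some $\lambda<1$.

Conversely, a trackable network satisfies (i) and is detectable.

Thus, under polynomial growth, the local rule uses $O(\log^dt)$ sensors whenever any causal scheme can manage with $o(t)$ from every starting point. Moreover, as $\lambda$ varies, tracking and detection have the same threshold.

*Corollary 3:* Suppose that $v(r)\le K(r+1)^2$ and that the chain is reversible with respect to a positive measure $m$ with $m_i\le Km_j$ for all $i,j$. Then the network is trackable for every $b>0$, and Theorem 2 gives $E|A_t|=O(\log^2(2tN_0/\epsilon))$ at settled times.

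*Proof:* As in [16, Remark 2.17], we use the Carne–Varopoulos bound [17] for reversible chains:

$$P_x(X_t=j)\le2\sqrt{m_j/m_x}\,\exp\big(-\mathrm{dist}(x,j)^2/(2t)\big).$$

Fix $\beta>0$ and sum this bound over $B(x,t)$. For a large constant $C_\beta$, the ball $S_t=B(x,C_\beta\sqrt{t\log 2t})$ satisfies $P_x(X_t\notin S_t)\le\beta$ for all $x$ and $t$. It has at most $C'_\beta\,t\log2t$ vertices.

Apply Lemma 1 of the Appendix to the $\frac12$-weakened network, which satisfies (1) with $b/2$ in place of $b$. Since $\sum_t1/(t\log2t)=\infty$, we get $\limsup_ne_{1/2}(n)\le8\beta/7$. As $\beta$ is arbitrary, (ii) holds. □

The corollary includes simple random walk, lazy or not, on any subgraph of the square grid. It fails for cubic growth. For simple random walk on $\mathbb Z^3$ with identical sensors, let $\chi=\mathrm{Var}_QL_t(i)$. Then $E_QZ_{0,n}(x)^2\le E(1+\chi)^{\omega}$, where $\omega$ is the total number of meetings of two independent walks and has a geometric law. For small $\chi$ this bound is finite, so the network is not detectable.

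## VI. Conclusion

We have shown that on networks of bounded degree satisfying (1), local pruning succeeds whenever centralized tracking with uniformly bounded error is possible. After a logarithmic transient, the awake sensors stay within a logarithmic distance of the object. Under the assumptions of Corollary 2, their number is optimal up to a constant factor.

We have not optimized the constants, which can be very large for weak sensors. The condition in Theorem 3 is only shown to be sufficient. We also do not know whether Theorem 5(ii) can be relaxed to $\lambda=1$.

## Appendix

We repeatedly use the inequality $(\sum z_k)^\theta\le\sum z_k^\theta$ for $z_k\ge0$ and $0<\theta<1$. Splitting a path at an intermediate time and using independence under $Q$ gives

$$\Phi_\theta(m+n)\le\Phi_\theta(m)\Phi_\theta(n).$$

Also $\Phi_\theta(n)\le\Delta^n$. Hence condition (c) holds as soon as $\Phi_\theta(n)<1$ for one pair $(\theta,n)$.

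Let $Z^\circ_{s,t}(j,i)$ be the part of $Z_{s,t}(j,i)$ that comes from paths with $x_u\ne X_u$ for all $s<u\le t$. Given $X$, the readings on these paths have their law under $Q$. Therefore

$$E\Big[\sum_iZ^\circ_{s,t}(j,i)^\theta\ \Big|\ X\Big]\le\Phi_\theta(t-s). \tag{8}$$

Moreover, $Z^\circ_{s,t}(X_s,i)=0$ unless $\mathrm{dist}(i,X_t)\le2(t-s)$. We will classify paths by their last meeting with $X$, as in the spine decomposition of branching processes [18].

### A. Proof of Theorem 1

The following lemma uses a weighted linear test of the kind found in [8].

*Lemma 1:* For $t\le n$, let $S_t$ be determined by $Y_{1:t-1}$, with $|S_t|\le k_t$ and $P_x(X_t\notin S_t)\le\beta$. Put $\Lambda=\sum_{t\le n}1/k_t$ and $q=\exp(-b^2\Lambda/128)$. Then some event $F$ determined by $Y_{1:n}$ satisfies

$$Q(F)\le q,\qquad P_x(F^c)\le8\beta/7+q.$$

*Proof:* Let

$$U=\sum_{t\le n}\frac1{k_t}\sum_{i\in S_t}(Y_t^i-\xi_i),\qquad F=\{U\ge b\Lambda/16\}.$$

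Hoeffding's lemma, applied one time step at a time, gives $E_Qe^{zU}\le e^{z^2\Lambda/8}$ for all real $z$. Hence $Q(F)\le q$.

Under $P_x$ and given $X$, the same moment bound holds for $U-U'$, where

$$U'=\sum_{t\le n}k_t^{-1}(\eta_{X_t}-\xi_{X_t})\,\mathbb I(X_t\in S_t).$$

So $P_x(U-U'\le-b\Lambda/16)\le q$. By Markov's inequality, $\sum_tk_t^{-1}\mathbb I(X_t\notin S_t)\le7\Lambda/8$ except with probability $8\beta/7$, and in that case $U'\ge b\Lambda/8$. □

*(a) implies (b).* Take the estimators for $\beta=1/2$, set $\hat X_0=x$, and let $S_t=B(\hat X_{t-1},r(1/2)+1)$. These sets have bounded size and miss $X_t$ with probability at most $1/2$. Lemma 1 gives an event $F$ with $Q(F)\le e^{-cn}$ and $P_x(F)\ge3/7-e^{-cn}$. By the data processing inequality, there is $c_1>0$ such that for all large $n$ and all $x$,

$$E_x\log Z_{0,n}(x)\ge P_x(F)\log\frac1{Q(F)}-\log2\ge c_1n.$$

Since $X_n\in B(x,n)$, Fano's inequality gives, for every $\beta$,

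$$H_x(X_n\mid Y_{1:n})\le\log2+(r(\beta)+\beta n)\log\Delta.$$

Choose $\beta$ with $\beta\log\Delta\le c_1/2$. Then (6) shows that $\kappa_n>0$ for large $n$.

*(b) implies (c).* Write $Z=Z_{0,n}(x,X_n)$. We have $Z\le b^{-n}$, and (4) gives $E_xZ^{-1}\le\Delta^n$. For $0<h\le1/2$ and real $z$,

$$e^{-hz}\le1-hz+4h^2e^{|z|}.$$

Taking $z=\log Z$ and using (4) again,

$$\Phi_{1-h}(n)=\sup_xE_xZ^{-h}\le1-h\kappa_n+4h^2(b^{-n}+\Delta^n).$$

This is less than 1 for small $h$.

*(c) implies (a).* Work under $P_x$ and write $Z_t=Z_{0,t}(x)$. Let $\Pi$ be the posterior probability, given $Y_{1:t}$, of the set of vertices at distance at least $r$ from $X_t$. Classifying paths by their last meeting time $t-n$ with $X$ gives

$$\Pi\le\sum_{r/2\le n\le t}\frac{Z_{t-n}}{Z_t}\sum_iZ^\circ_{t-n,t}(X_{t-n},i).$$

We have $\Pi\le\Pi^{\theta/2}$. Also $E_x[Z_{t-n}/Z_t]=1$, so $E_x[(Z_{t-n}/Z_t)^\theta]\le1$. Subadditivity, the Cauchy–Schwarz inequality and (8) now yield

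$$E_x\Pi\le\sum_{n\ge r/2}\Phi_\theta(n)^{1/2}\le Ce^{-cr}.$$

A sample from the posterior has error at least $r$ with probability $E_x\Pi$. The Bayes estimator for this loss does at least as well. □

### B. Proof of Theorem 2

Fix $\theta$ as in Theorem 1(c).

*Lemma 2:* For every $r\ge0$ and $t\ge1$,

$$E\big|\{i\in A_t:\mathrm{dist}(i,X_t)\ge r\}\big|\le C\gamma_t^{-\theta}\big(e^{-cr}+(N_0-1)e^{-ct}\big).$$

In particular, $E|A_t|\le CN_0\gamma_t^{-\theta}$.

*Proof:* We first count active nodes. Let $i$ be active at time $t$. Classify the surviving trajectories that end at $i$ by their last meeting time $s$ with $X$. Classify those that never meet $X$ by their first vertex $j$. These classes have total weight at most $w_s(X_s)Z^\circ_{s,t}(X_s,i)$ and $w_1(j)Z^\circ_{1,t}(j,i)$, respectively.

The record does not decrease along a surviving trajectory. So for a nonempty class we have $w_s(X_s)\le M_t(i)$ or $w_1(j)\le M_t(i)$, respectively. Dividing (5) by $M_t(i)$ gives

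$$\gamma_t\le\sum_{s=1}^tZ^\circ_{s,t}(X_s,i)+\sum_{j\ne X_1:\ \pi_j>0}Z^\circ_{1,t}(j,i).$$

The indicator that $i$ is active is therefore at most $\gamma_t^{-\theta}$ times the sum of the $\theta$th powers of these terms. By (8), the expected number of active nodes at distance at least $r$ from $X_t$ is at most

$$\gamma_t^{-\theta}\Big(\sum_{n\ge r/2}\Phi_\theta(n)+(N_0-1)\Phi_\theta(t-1)\Big).$$

For $t>1$, an awake node at distance at least $r$ from $X_t$ has a neighbor that was active at time $t-1$, at distance at least $r-2$ from $X_{t-1}$. Each active node wakes at most $\Delta$ nodes, and $\gamma_{t-1}\ge\gamma_t$, so the claim follows. For $t=1$ it holds because $A_1$ consists of $X_1$ and $N_0-1$ other nodes. □

We next bound the probability of losing the true trajectory. For real $k>0$, define

$$\ell_t(k)=E_Q\Big[\mathbb I(|A_t|\le k)\sum_{i\text{ pruned at }t}w_t(i)\Big].$$

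Every record at time $t$ is at most $\sum_{s\le t}\sum_jw_s(j)$. This sum has mean at most $t$ under $Q$, since the total weight of all trajectories of a given length has mean one. A pruned node violates (5), so

$$\ell_t(k)\le kt\gamma_t. \tag{9}$$

Let $\mathcal E_t$ be the event that $X$ is first pruned at time $t$. Summing (2) over trajectories gives

$$P(\mathcal E_t\cap\{|A_t|\le k\})=\ell_t(k).$$

By Lemma 2 and Markov's inequality, $P(|A_t|>k)\le CN_0\gamma_t^{-\theta}/k$. Optimizing over $k$, we obtain

$$P(\mathcal E_t)\le C\big(N_0t\gamma_t^{1-\theta}\big)^{1/2}. \tag{10}$$

Since $u_t\ge\max\{2,N_0t\}$, the right side of (10) is at most $u_t^{-3}$ for all $t$ once $a\ge a_0$, with $a_0$ large enough.

At a settled time, Lemma 2 gives

$$E|A_t\setminus B(X_t,R_t)|\le Cu_t^{a+1}e^{-cR_t}\le u_t^{-3}$$

if $C_a$ is large enough. This proves 2). Because $\sum_tu_t^{-3}<\epsilon/6$, the event in 1) fails with probability less than $\epsilon/3$. The same argument applies to any nondecreasing sequence $u_t\ge2tN_0/\epsilon$.

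For the thresholds (7), we always have $|A_t|\le N_0K(t+1)^d$. Hence (9) gives $\sum_tP(\mathcal E_t)<\epsilon/2$ directly. Since $\log(1/\gamma_t)\le C\log u_t$, the bound on the awake set follows as before. □

### C. Proofs of Theorem 3 and Corollary 1

Let $h_1\le h_2\le\cdots$ be positive integers. Say that a trajectory *agrees* with $X$ at time $s$ if $x_s=X_s$, and regard every trajectory as agreeing with $X$ at time 0. Call $x_{1:T}$ *close* if, for each $t\le T$, it agrees with $X$ at some time in $[t-h_t,t]$.

*Lemma 3:* Suppose that the network is trackable and that every positive $p_{ij}$ is at least $b$. Let $u_t=2t/(\epsilon\pi_*)$, $h_t=\lceil C_1\log u_t\rceil$ and $\gamma_t=u_t^{-a}$. If $a$ is large enough in terms of $C_1$ and the constants of the network, then all close trajectories of all lengths survive, except with probability less than $\epsilon/6$.

*Proof:* Let $\mathcal E'_t$ be the event that $t$ is the first time at which a close trajectory is pruned. Since $X$ is close, it survives through time $t-1$ on $\mathcal E'_t$. Fix $k>0$ and write $h=h_t$. We split $\mathcal E'_t\cap\{|A_t|\le k\}$ according to a time $s\in[t-h,t]$ at which the pruned trajectory agrees with $X$.

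If $s=t$, then $X$ itself is first pruned at time $t$. This case has probability at most $\ell_t(k)$.

For $1\le s<t$, let $F_s(j)$ be the event that $|A_t|\le k$ and some trajectory with $x_s=j$ is first pruned at time $t$. This event is determined by $Y_{1:t}$. On it, following the recursion for $w$ along that trajectory gives a pruned node $i\in B(j,h)$ with $w_t(i)\ge b^{2h}w_s(j)$. Using (2) and $Z_{s,t}(j)\le b^{-h}$, we get

$$\begin{aligned}
P\big(X_{1:s}\text{ survives},\ F_s(X_s)\big)&\le\sum_jE_Q\big[w_s(j)Z_{s,t}(j)\mathbb I_{F_s(j)}\big]\\
&\le b^{-3h}\Delta^h\ell_t(k).
\end{aligned}$$

The factor $\Delta^h$ bounds the number of vertices $j$ associated with one node $i$.

If $s=0$, then $t\le h$. Let $F_0$ be the event that $|A_t|\le k$ and some trajectory is first pruned at time $t$. On $F_0$, some pruned node has $w_t(i)\ge\pi_*b^{2h}$. Hence

$$P(F_0)\le b^{-h}Q(F_0)\le\pi_*^{-1}b^{-3h}\ell_t(k).$$

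We add these cases, apply (9), and optimize over $k$ as in (10). This gives

$$P(\mathcal E'_t)\le C\Big((h_t+1)(\Delta b^{-3})^{h_t}\pi_*^{-1}N_0t\,\gamma_t^{1-\theta}\Big)^{1/2}.$$

Since $N_0\le1/\pi_*$, every factor other than $\gamma_t^{1-\theta}$ is bounded by a fixed power of $u_t$. So $P(\mathcal E'_t)\le u_t^{-3}$ for large $a$, and we sum over $t$. □

*Proof of Theorem 3:* The network is trackable because $\kappa_n\ge\kappa^*_n>0$. By Lemma 3 and the proof of Theorem 2, it is enough to find $C_1$ such that all MAP trajectories are close, except with probability $\epsilon/6$.

For $s\ge0$ and $m\ge1$, consider paths over the times $s+1,\dots,s+m$ that continue from $X_s$. If $s=0$, they start according to $\pi$. Let $V_{s,m}$ be the largest weight of such a path that ends at $X_{s+m}$. Let $U_{s,m}$ be the total weight of those that avoid $X$ at the times $s+1,\dots,s+m-1$. Then $E[U_{s,m}\mid X]\le1/b$.

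To bound $V_{s,m}$ from below, concatenate best paths between the positions of $X$ at the ends of consecutive blocks of length $n$. Follow $X$ itself on the leftover steps, and on the first step if $s=0$. The logarithm of each block weight lies in $[2n\log b,-n\log b]$, and its conditional mean given the past is at least $\kappa^*_n$. The remaining steps contribute a factor of at least $\pi_*b^{2n+1}$. With $\kappa=\kappa_n^*/n$, the Azuma–Hoeffding inequality gives

$$P\big(V_{s,m}<\pi_*e^{\kappa m/2}\big)\le Ce^{-cm}.$$

Combining this with Markov's inequality for $U_{s,m}$,

$$P(U_{s,m}\ge V_{s,m})\le C\pi_*^{-1}e^{-cm}. \tag{11}$$

Suppose that a MAP trajectory $x^*_{1:T}$ is not close. Then for some $t\le T$, its last agreement time $s\le t$ satisfies $t-s>h_t\ge h_{s+1}$. Let $s+m$ be its next agreement time, or $T$ if there is none. Then $m>h_{s+1}$.

The piece of $x^*$ over the times $s+1,\dots,s+m$ is counted in $U_{s,m}$. Its weight is at least $V_{s,m}$, since otherwise replacing it would increase the weight of $x^*$. Thus $U_{s,m}\ge V_{s,m}$.

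These events do not depend on $T$. Summing (11) over $s\ge0$ and $m>h_{s+1}$ gives at most $\sum_tu_t^{-3}<\epsilon/6$ when $C_1$ is large. □

*Proof of Corollary 1:* Each node flips its reading independently with a small probability $\phi\le1/4$, and uses the flipped bit to compute $w$ and $M$. The flipped bits have false detection probability $\phi$ and detection probabilities $\phi+(1-2\phi)\eta_i$. They satisfy (1) after $b$ is decreased, and for them

$$\kappa_1\ge\frac\eta2\log\frac1\phi-\log2-\log\Delta.$$

This is positive for small $\phi$, so Theorem 2 and Lemma 3 apply.

Given the original readings, every trajectory of positive posterior probability agrees with $X$ at each detection. All such trajectories are therefore close, except with probability at most $\sum_t(1-\eta)^{h_t}$. This is less than $\epsilon/6$ for large $C_1$.

For the Viterbi variables, use the original bits and only transitions of positive probability. Rank trajectories first by their number of detections, and then by the score of [1, Section III]. The trajectories of highest rank are exactly the MAP trajectories, so backtracking returns one whenever they survive. □

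### D. Proof of Theorem 4

Let $c_1=1/\log(32b^{-6})$, which is less than $1/8$ because $b\le1/3$. Put

$$r=\lfloor c_1\min\{T,\log(T/\epsilon)\}\rfloor.$$

We prove the theorem with $c=bc_1/5$. If $r<4/b$, the radius in the statement is less than 1, and the claim follows from $E|S_t|\ge7/8$. So assume that $r\ge4/b$, and put

$$k=v_-(br/2),\qquad q=b^{6r},\qquad m=\lfloor T/(2r)\rfloor-1.$$

Since $r\le T/8$, we have $m\ge T/(4r)$. Since $32rb^{-6r}\le(32b^{-6})^r\le T/\epsilon$, we have $qm\ge8\epsilon$.

Fix a shift $s\in\{1,\dots,2r\}$. The times $s,s+2r,\dots,s+2rm$ delimit $m$ blocks. Call a block *slow* if the positions of $X$ at its two ends are at distance at most $2r-br$. The number of steps in a block at which $X$ stays in place dominates a Binomial$(2r,b)$ variable. By Chebyshev's inequality, a block is slow with probability at least $1-2/(br)\ge1/2$.

In a slow block, let $z$ be a middle vertex of a shortest path between the end positions. Every vertex of $B(z,br/2)$ is within distance $r$ of both ends. So, given the ends, at least $k$ positions are possible at the middle time $t$ of the block. Call a slow block *thin* if $|S_t|<k$, and let $\omega$ be the number of thin blocks.

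Condition on $Y_{1:T}$, on the extra randomness, and on the positions of $X$ at all block ends. This determines $\omega$ and the sets $S_t$. By (2), the pieces of $X$ in different blocks are conditionally independent. Each possible piece has weight at least $b^{4r}$, and the total weight in a block is at most $b^{-2r}$. So each possible piece has conditional probability at least $q$.

In a thin block, the object therefore escapes $S_t$ at the middle time with conditional probability at least $q$. By concavity,

$$\epsilon\ge E\big[1-(1-q)^\omega\big]\ge\frac{E\omega}{m}\big(1-(1-q)^m\big)\ge\frac{E\omega}m\big(1-e^{-8\epsilon}\big)\ge4\epsilon\,\frac{E\omega}m.$$

Hence $E\omega\le m/4$, and the expected number of blocks that are slow but not thin is at least $m/4$.

Different shifts have different middle times. Summing over the $2r$ shifts gives

$$\sum_{t\le T}E|S_t|\ge2r\cdot\frac{mk}4\ge\frac{Tk}8.$$

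Finally, $br/2\ge c\min\{T,\log(T/\epsilon)\}$. □

### E. Proof of Theorem 5

For the converse, the sets used in the proof that (a) implies (b) satisfy (i), and $e(n)\le\Phi_\theta(n)\to0$.

For the two sufficient conditions we use the following lemma. Its proof is the amplification argument of [14], made uniform in the starting vertex.

*Lemma 4:* Let $v(r)\le K(r+1)^d$. Suppose that there is $c_0>0$ such that, for every $z\ge1$, some $n$ satisfies

$$\inf_xP_x\big(Z_{0,t}(x,X_t)\ge z\text{ for some }1\le t\le n\big)\ge c_0. \tag{12}$$

Then the network is trackable.

*Proof:* Fix an integer $q\ge2/c_0$, let $z=2q^{2d+1}$, and take $n$ from (12). Since

$$Z_{0,t}(x,X_t)\ge Z_{0,s}(x,X_s)\,Z_{s,t}(X_s,X_t),$$

the strong Markov property shows that, for every $x$ and $k\ge1$,

$$P_x\Big(\max_{t\le kn}Z_{0,t}(x)\ge z^k\Big)\ge c_0^k.$$

Divide $T=q^kkn$ steps into $q^k$ blocks of length $kn$. Let $F$ be the event that $Z_{s,s+t}(j)\ge z^k$ for some starting time $s$ of a block, some $t\le kn$ and some $j\in B(x,T)$.

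Under $Q$, the process $t\mapsto Z_{s,s+t}(j)$ is a nonnegative martingale with mean one. The maximal inequality gives $Q(F)\le q^kv(T)z^{-k}$. Under $P_x$, taking $j=X_s$ in each block gives

$$P_x(F^c)\le(1-c_0^k)^{q^k}\le\exp(-2^k).$$

Two applications of the Cauchy–Schwarz inequality yield

$$\sum_jE_Q\sqrt{Z_{0,T}(x,j)}\le\sqrt{v(T)}\,E_Q\sqrt{Z_{0,T}(x)}\le\sqrt{v(T)}\Big(\sqrt{Q(F)}+\sqrt{P_x(F^c)}\Big).$$

Here $v(T)\le K(2kn)^dq^{dk}$, so $v(T)Q(F)\le K^2(2kn)^{2d}2^{-k}$. Both terms on the right tend to zero as $k\to\infty$, uniformly in $x$. Thus $\Phi_{1/2}(T)<1$ for large $k$, and Theorem 1 applies. □

*Condition (i) implies (12).* Replace $S_t$ by the empty set whenever $|S_t|>4k_t$. Then $P_x(X_t\notin S_t)\le3/4$. Since $k_t=o(t)$, we have $(\log n)^{-1}\sum_{t\le n}1/k_t\to\infty$. Lemma 1 therefore gives an event $F$ with $Q(F)\le q_n$ and $P_x(F)\ge1/7-q_n$, where $q_n$ decays faster than every power of $n$. By (4),

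$$P_x\big(F\cap\{Z_{0,n}(x,X_n)<z\}\big)\le z\,v(n)\,q_n\to0.$$

So (12) holds with $c_0=1/8$.

*Condition (ii) implies (12).* Following [14] and [19], we use a quadratic function of the posterior to show that the likelihood ratio cannot grow much while the posterior stays spread out. Here the function is built from the weakened network, so translation invariance is not needed.

Fix $x$, and let $\mathcal F_t$ be generated by $Y_{1:t}$. Write

$$Z_t=Z_{0,t}(x),\qquad \mu_t(i)=\frac{Z_{0,t}(x,i)}{Z_t},\qquad \nu_t(i)=\sum_j\mu_{t-1}(j)p_{ji},$$

$$\zeta_t=\frac{Z_t}{Z_{t-1}}=\sum_i\nu_t(i)L_t(i),\qquad I_t=\sum_i\nu_t(i)^2.$$

Under $P_x$ and given $\mathcal F_{t-1}$, the position $X_t$ has law $\nu_t$, and $Y_t$ has density $\zeta_t$ with respect to $Q$. Let

$$\chi_i=\mathrm{Var}_QL_t(i)=\frac{(\eta_i-\xi_i)^2}{\xi_i(1-\xi_i)}.$$

By (1), $\chi_i\ge4b^2$ and $1+\chi_i\le1/b$.

*Step 1: the quadratic function.* For independent copies $X',X''$ of the chain with $X'_0=i$ and $X''_0=j$, set

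$$f_m(i,j)=E\prod_{s=1}^m\big(1+\lambda^2\chi_{X'_s}\mathbb I(X'_s=X''_s)\big).$$

The weakened sensors have likelihood ratios of variance $\lambda^2\chi_i$. So $f_m(i,i)$ is the second moment under $Q$ of the $m$-step likelihood ratio of the weakened network. Applying the Cauchy–Schwarz inequality on the event that this ratio is at least 1 gives

$$f_m(i,i)\ge\frac{(1-e_\lambda(m))^2}{e_\lambda(m)}.$$

By (ii), we can fix $m$ such that $g=f_m-1$ satisfies

$$(1-\lambda^2)g(i,i)\ge1+\frac1{2b^2}\quad\text{for all }i. \tag{13}$$

The kernel $g$ is symmetric and nonnegative. It is at most $b^{-m}$ and vanishes at distances greater than $2m$, so its row sums are at most $\Gamma=\Delta^{2m}b^{-m}$. For a probability vector $\mu$, define

$$J(\mu)=\sum_{i,j}\mu(i)\mu(j)g(i,j)\in[0,\Gamma].$$

*Step 2: its drift.* Let $\rho=b^2/(2\Gamma)$. We claim that

$$E_x[J(\mu_t)\mid\mathcal F_{t-1}]-J(\mu_{t-1})\ge I_t\quad\text{whenever }\max_i\nu_t(i)\le\rho. \tag{14}$$

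Write $\nu=\nu_t$, $L=L_t$ and $\zeta=\zeta_t$. We have

$$f_m(i,j)\le f_{m+1}(i,j)=\sum_{k,l}p_{ik}p_{jl}\big(1+\lambda^2\chi_k\mathbb I(k=l)\big)f_m(k,l).$$

Averaging over $i$ and $j$ with respect to $\mu_{t-1}$ gives

$$J(\mu_{t-1})\le J(\nu)+\lambda^2\sum_i\chi_i\nu(i)^2\big(1+g(i,i)\big). \tag{15}$$

Next, hold $\nu$ fixed. Independence and $L\le1/b$ give

$$E_Q[L(i)L(j)\zeta]\le E_Q[L(i)L(j)]\Big(1+\frac{\nu(i)+\nu(j)}b\Big).$$

We also have $1/\zeta\ge2-\zeta$ and $E_Q[L(i)L(j)]=1+\chi_i\mathbb I(i=j)\le1/b$. It follows that

$$E_Q\Big[\frac{L(i)L(j)}\zeta\Big]\ge1+\chi_i\mathbb I(i=j)-\frac{\nu(i)+\nu(j)}{b^2}.$$

Multiply by $\nu(i)\nu(j)g(i,j)$ and sum. Since $\mu_t(i)=\nu(i)L(i)/\zeta$, the left side becomes $E_x[J(\mu_t)\mid\mathcal F_{t-1}]$. Hence

$$E_x[J(\mu_t)\mid\mathcal F_{t-1}]\ge J(\nu)+\sum_i\chi_i\nu(i)^2g(i,i)-\frac{2\rho\Gamma}{b^2}I_t.$$

Subtracting (15) and using (13) and $\chi_i\ge4b^2$ proves (14).

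*Step 3: a large weight at the true position.* Given $z\ge1$, put

$$z'=\frac{8z}{\rho b},\qquad z''=\frac{8z'}{b}e^{8\Gamma/b}.$$

Let $\sigma$ be the first time at which $Z_t\ge z'$. If $\sigma$ is finite, then $Z_\sigma\le z'/b$. Let $\tau$ be the first time $t>\sigma$ at which $\max_i\nu_t(i)>\rho$.

The event $\{\sigma<t<\tau\}$ belongs to $\mathcal F_{t-1}$. We may therefore sum (14) over these times. The increments of $J$ telescope, and monotone convergence gives

$$E_x\sum_{\sigma<t<\tau}I_t\le\Gamma.$$

We also have $E_x[\zeta_t\mid\mathcal F_{t-1}]\le1+I_t/b$ and $E_x[\zeta_t^{-1}\mid\mathcal F_{t-1}]=1$. Thus

$$\prod_{\sigma<s\le t}\zeta_se^{-I_s/b}\qquad\text{and}\qquad\prod_{\sigma<s\le t}\zeta_s^{-1}$$

are nonnegative supermartingales that start at 1. Finally, choose $n$, independently of $x$, such that

$$P_x(Z_n\le z'')\le z''e(n)\le z''e_\lambda(n)\le1/8.$$

By Markov's inequality and the maximal inequality, the following hold together with probability at least $1/2$:

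- $\sum_{\sigma<t<\tau}I_t\le8\Gamma$;
- neither supermartingale ever exceeds 8;
- $Z_n>z''$.

On this event $\sigma\le n$. If $\tau>n$, the bound on the first supermartingale would give $Z_n\le8Z_\sigma e^{8\Gamma/b}\le z''$, a contradiction. So $\tau\le n$, and the bound on the second supermartingale gives $Z_{\tau-1}\ge z'/8$.

The events $\{\tau=t,\ Z_{t-1}\ge z'/8\}$, $t\le n$, are disjoint and have total probability at least $1/2$. The $t$th event belongs to $\mathcal F_{t-1}$. On it, $\nu_t(X_t)>\rho$ with conditional probability at least $\rho$, and in that case

$$Z_{0,t}(x,X_t)=Z_{t-1}\nu_t(X_t)L_t(X_t)\ge z'\rho b/8=z.$$

This proves (12) with $c_0=\rho/2$, which does not depend on $z$. Lemma 4 completes the proof. □
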